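# The Exact Storage Capacity of Nonlinear Neural Networks under Direct Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Hopfield networks with $n$ neurons whose weights are a function $G$ of the normalized Hebbian sums of $m$ random patterns. Let $N$ be standard normal and assume $\mu=E(NG(N))>0$. For bounded smooth $G$, Mazza proved that a given pattern is stable when $m\le \mu^2n/(2E(G(N)^2)\log n)$, and suggested that this might be exact. We show that the exact capacity is $\mu^2n/(2\operatorname{Var}(G(N))\log n)$ for every almost everywhere continuous $G$ of growth $O(e^{\rho x^2})$, $\rho<1/8$. Mazza's bound is therefore exact if and only if $E(G(N))=0$. We also find the capacity for storing all the patterns and, when $\sup|G|=\operatorname{ess\,sup}|G|<\infty$, for correcting every set of $k=o(n)$ errors in one step. For $k\sim\beta\sqrt{n\log n}$, a truncated linear function is the best of all synaptic functions. For $\sqrt{n\log n}\ll k\ll n$, the clipped Hebbian rule corrects $k$ errors in all patterns up to $m\sim n^2/(2\pi k^2)$, and no choice of weights and thresholds does asymptotically better.

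## 1 Introduction

A Hopfield network [1] consists of $n$ neurons with states in $\{-1,+1\}$, updated in parallel by

$$x_i(t+1)=\operatorname{Sgn}\Big(\sum_j w_{ij}x_j(t)-\theta_i\Big).$$

A neuron keeps its state when the argument vanishes. The patterns $\xi^{(1)},\dots,\xi^{(m)}$ are independent and uniform on $\{-1,+1\}^n$. Except in Theorem 6, we take $\theta=0$, $w_{ii}=0$ and

$$w_{ij}=\frac{\sqrt m}{n}\,G\Big(\frac1{\sqrt m}\sum_{r=1}^m\xi_i^{(r)}\xi_j^{(r)}\Big),\qquad i\ne j. \tag{1.1}$$

The Hebbian rule is $G(x)=x$, and the clipped Hebbian rule is $G(x)=\operatorname{Sgn}(x)$.

Let $\mathcal A(k,\ell)$ be the event that, for each $r\le\ell$, one update sends *every* state within Hamming distance $k$ of $\xi^{(r)}$ to $\xi^{(r)}$. Thus $\mathcal A(0,1)$ says that the first pattern is a fixed point. We call $m^*=m^*(n)$ the *capacity* for such an event if, for each $\varepsilon>0$, its probability

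- tends to 1 when $m\to\infty$ and $m\le(1-\varepsilon)m^*$;
- tends to 0 when $m\ge(1+\varepsilon)m^*$.

For the Hebbian rule, the capacities for $\mathcal A(0,1)$ and $\mathcal A(0,m)$ are $n/(2\log n)$ and $n/(4\log n)$; see McEliece et al. [2] and Bovier [3]. Piret [4] obtained $n/(\pi\log n)$ for the clipped rule. General $G$ were studied by statistical mechanics in [5, 6]. Mazza [7] proved, for bounded $G$ with bounded continuous derivative and $E(NG(N))>0$, that $P(\mathcal A(0,1))\to1$ when

$$m\le q_G\frac n{2\log n},\qquad q_G=\frac{E(NG(N))^2}{E(G(N)^2)}. \tag{1.2}$$

He left open whether (1.2) is the exact capacity. Concerning arbitrary errors, Komlós and Paturi [8] showed that the Hebbian network corrects $0.024n$ of them in $O(\log\log n)$ steps when $m<n/(4\log n)$. Krauth and Mézard [9] related one-step correction to the stability of patterns under bounded weights.

We determine the capacity for one-step correction. Put

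$$\mu=E(NG(N)),\qquad a=E(G(N)),\qquad s^2=\operatorname{Var}(G(N)),$$

and assume that

$$G\text{ is a.e. continuous and }|G(x)|\le Ce^{\rho x^2}\text{ for some }\rho<1/8. \tag{1.3}$$

Our main result (Theorem 3) is that, when $\mu>0$, the capacity is

$$m^*=\Big(\frac{\mu n}{\gamma_G\sqrt{n\log n}+2bk}\Big)^2, \tag{1.4}$$

where

$$\gamma_G=\begin{cases}\sqrt2\,s&\text{for }\mathcal A(k,1),\\ 2\sqrt{s^2+a^2}&\text{for }\mathcal A(k,m),\text{ if }|a|\le s,\\ \sqrt2\,(s+|a|)&\text{for }\mathcal A(k,m),\text{ if }|a|>s.\end{cases} \tag{1.5}$$

Here either $k=0$ and the term $2bk$ is absent, or $k=o(n)$ and $b=\sup|G|=\operatorname{ess\,sup}|G|$ is finite.

For $\mathcal A(0,1)$, formula (1.4) replaces $q_G$ by $\kappa_G=\mu^2/s^2\le1$. So (1.2) is exact when $a=0$, and is strictly improved otherwise. The constant $1/8$ in (1.3) cannot be increased (Example 2). For a class of functions containing Mazza's, Theorem 4 gives the limiting probability inside the transition window.

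Without errors, (1.4) says that the Hebbian rule is best. With errors the conclusion is reversed. For $k\sim\beta\sqrt{n\log n}$, a truncated linear function is optimal among all synaptic functions, even those depending on $n$ (Theorem 5). For $\sqrt{n\log n}\ll k\ll n$, the clipped rule is asymptotically optimal for $\mathcal A(k,m)$ among all networks, however their weights are computed (Theorem 6). It then stores about $(4/\pi)\log(n/k)$ times as many patterns as the Hebbian rule. All these results concern a single update.

The proofs borrow several ideas. Counting unstable bits by a Poisson argument goes back to [2], and expanding (1.1) in products of patterns to [6]. The two regimes for $\mathcal A(k,m)$ in (1.5) are those of Derrida's two-level random energy model [10]. The optimization in Theorem 5 is of the kind solved by Hampel [11] in robust statistics, and its solution is Huber's function.

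## 2 Preliminaries

Throughout, $n\to\infty$ and $m=m(n)\to\infty$. We write $Q(x)=P(N>x)$, and "w.h.p." means with probability tending to 1. In this section and the next, $G$ may depend on $n$, and $0\le k\le n$, $1\le\ell\le\min(m,n)$.

Let $\xi_i=(\xi_i^{(1)},\dots,\xi_i^{(m)})$, and multiply such vectors coordinatewise. For $z$ uniform on $\{-1,+1\}^m$, put

$$X=m^{-1/2}\sum_r z_r,\qquad g(z)=G(X),\qquad Y=z_1g(z).$$

For fixed $i$ and $r$, the variables $Y_{ij}^r=\xi_i^{(r)}\xi_j^{(r)}g(\xi_i\xi_j)$, $j\neq i$, are independent copies of $Y$. Define

$$S_i^r=\sum_{j\ne i}Y_{ij}^r,\qquad D_i^r=\max_{|A|\le k,\ i\notin A}\ \sum_{j\in A}Y_{ij}^r,\qquad M(k,\ell)=\min_{i\le n,\ r\le\ell}(S_i^r-2D_i^r).$$

Up to the factor $\sqrt m/n$, the quantity $S_i^r-2D_i^r$ is the minimum of $\xi_i^{(r)}\sum_jw_{ij}x_j$ over states $x$ with at most $k$ errors. Hence

$$\{M(k,\ell)>0\}\subset\mathcal A(k,\ell)\subset\{M(k,\ell)\ge0\}. \tag{2.1}$$

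For $k\ge1$, one error can be placed at $i$ itself, where a tie would preserve it. Therefore

$$\mathcal A(k,\ell)\subset\{M(k-1,\ell)>0\}. \tag{2.2}$$

Write $z_S=\prod_{r\in S}z_r$, $\hat f(S)=E(f(z)z_S)$ and $\chi(z)=z_1\cdots z_m$. Set

$$\lambda=E(Y)=m^{-1/2}E(Xg),\qquad \alpha=E(g),\qquad\alpha'=E(\chi g),$$

$$g_0=g-\alpha-\alpha'\chi,\qquad \sigma^2=E(g_0^2),\qquad\nu^2=\alpha^2+\alpha'^2.$$

If $f$ is invariant under permutations of the coordinates, Parseval's identity gives $\hat f(S)^2\le E(f^2)/\binom m{|S|}$. In particular,

$$|\lambda|\le\sigma/\sqrt m,\qquad|\hat g_0(S)|\le\sigma/\sqrt m\quad\text{for all }S. \tag{2.3}$$

The effect of $k$ errors will be measured by

$$T(k)=n\max\{E(Y\varphi):0\le\varphi\le1,\ E(\varphi)\le k/n\},$$

where $\varphi$ ranges over functions of $z$. Our general hypothesis is the following.

**(H)** For some fixed $p>4$, $E|g|^p$ is bounded, and $\sigma$ is bounded away from zero.

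Under (H), fix $\delta>0$ with $p(1/2-\delta)>2$, and let $B=n^{1/2-\delta}$. By Markov's inequality, w.h.p. $|g(\xi_i\xi_j)|\le B$ for all $i\ne j$. Replacing $g$ by $g1_{\{|g|\le B\}}$ changes it by $O(n^{-3/2})$ in $L^1$ and by $O(n^{-1/2})$ in $L^2$. This changes $n\lambda$, $T(k)$, $\sigma$ and $\nu$ by $O(n^{-1/2})$, which affects none of our conclusions. So under (H) we may and do assume $|g|\le B$.

Let $\psi_\pm=(\alpha\pm\alpha'\chi)/\nu$, with $\psi_\pm=1$ if $\nu=0$. Then $E(\psi_\pm^2)=1$ and $|\psi_\pm|\le\sqrt2$. Define

$$Z_i^r=\frac1{\sigma\sqrt n}\sum_{j\ne i}\big(\xi_i^{(r)}\xi_j^{(r)}g_0(\xi_i\xi_j)-\lambda\big),\qquad V_\pm^r=\frac1{\sqrt n}\sum_{j}\xi_j^{(r)}\psi_\pm(\xi_j).$$

Uniformly in $i$ and $r$,

$$S_i^r=n\lambda+\sqrt n\,\big(\sigma Z_i^r+\nu\,\xi_i^{(r)}V^r_{\chi(\xi_i)}\big)+O(1). \tag{2.4}$$

The noise $V_\pm^r$ is shared by all the neurons. A union bound over the neurons charges for it $n$ times, and this is the loss in (1.2).

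Call $G$ *regular* if it is a difference of two nondecreasing functions of polynomial growth. Polynomials, bounded monotone functions and Lipschitz functions are regular, and regular functions satisfy (1.3).

**Lemma 1** *Let $G$ be fixed, satisfy (1.3), and have $s>0$. Then (H) holds, $Y$ converges in law to $G(N)$ times an independent symmetric sign, and*

$$\sqrt m\,\lambda\to\mu,\qquad\alpha\to a,\qquad\alpha'\to0,\qquad\sigma\to s.$$

*If $G$ is regular, these four limits hold with error $O(m^{-1/4})$.*

Proof: For $0\le t<1/2$ we have $E(e^{tX^2})\le(1-2t)^{-1/2}$. So $g$ is bounded in $L^p$ for some $p>4$. The central limit theorem and uniform integrability give the limits of $Y$, $E(Xg)$, $E(g)$ and $E(g^2)$.

Let $z'$ be $z$ with its first coordinate reversed. Then

$$\alpha'=\tfrac12E\big(\chi(z)(g(z)-g(z'))\big).$$

The pair $(X(z),X(z'))$ converges in law to $(N,N)$. Hence $g(z)-g(z')\to0$ in probability, and $\alpha'\to0$.

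By the Berry–Esseen and Hoeffding inequalities, the probabilities that $X$ and $N$ lie in a half-line with endpoint $x$ differ by at most

$$C\min(m^{-1/2},e^{-x^2/2})\le Cm^{-1/4}e^{-x^2/4}.$$

Integrating over level sets gives $E(f(X))-E(f(N))=O(m^{-1/4})$ for regular $f$. We apply this to $G$, $xG$ and $G^2$. Finally, for nondecreasing $G$ the formula for $\alpha'$ gives $|\alpha'|\le\lambda=O(m^{-1/2})$. By linearity, $\alpha'=O(m^{-1/2})$ for regular $G$. $\square$

## 3 Moderate Deviations

The upper bounds on the capacity rest on the joint independence of the tails of the variables in (2.4).

**Theorem 1** *Assume (H) and $m\ge n^\eta$ for some fixed $\eta>0$. Fix $q$ and $K$. Let $U_1,\dots,U_q$ be distinct members of the family $\{Z_i^r\}\cup\{V_+^r\}$, and let $I$ be the set of neurons occurring among their indices. There is an event, determined by $(\xi_i)_{i\in I}$ and failing with probability smaller than every power of $1/n$, on which*

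$$P\big(U_1\le-t_1,\dots,U_q\le-t_q\mid(\xi_i)_{i\in I}\big)=(1+o(1))\prod_{h=1}^qQ(t_h).$$

*The estimate is uniform in the indices and in $|t_h|\le K\sqrt{\log n}$.*

The proof is given in the Appendix. Put $\tau=\log\ell/\log n\in[0,1]$ and

$$\Gamma=\begin{cases}\sqrt{(1+\tau)(\sigma^2+\nu^2)}&\text{if }\nu\le\sigma\sqrt\tau,\\ \sigma+\nu\sqrt\tau&\text{otherwise.}\end{cases}$$

Equivalently, $\Gamma$ is the maximum of $\sigma w+\nu u$ subject to $u^2\le\tau$ and $u^2+w^2\le1+\tau$. In particular, $\Gamma$ is nondecreasing in $\tau$, and $\Gamma\ge\sigma\sqrt{1+\tau}$.

**Lemma 2** *Under (H),*

$$\min_{i\le n,\,r\le\ell}S_i^r\ge n\lambda-(\Gamma+o_P(1))\sqrt{2n\log n}.$$

*If also $m\ge n^\eta$ for some fixed $\eta>0$, this holds with equality.*

Proof: Let $\nu_1=\min(\nu,\sigma\sqrt\tau)$. Up to $O(1)$, the variable $\sqrt n(\sigma Z_i^r+\nu_1\xi_i^{(r)}V^r_{\chi(\xi_i)})$ is a sum of $n-1$ independent copies of $z_1(g_0+\nu_1\psi_+)-\lambda$. These are centered, are $O(B)$, and have variance at most $\sigma^2+\nu_1^2$. Bernstein's inequality and a union bound over the $n^{1+\tau}$ pairs $(i,r)$ give

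$$\max_{i,r}\big|\sigma Z_i^r+\nu_1\xi_i^{(r)}V^r_{\chi(\xi_i)}\big|\le\Big(\sqrt{(1+\tau)(\sigma^2+\nu_1^2)}+o_P(1)\Big)\sqrt{2\log n}.$$

In the same way,

$$\max_{r\le\ell,\,\pm}|V_\pm^r|\le(\sqrt\tau+o_P(1))\sqrt{2\log n}. \tag{3.1}$$

Since $\sqrt{(1+\tau)(\sigma^2+\nu_1^2)}+(\nu-\nu_1)\sqrt\tau=\Gamma$, the first assertion follows from (2.4).

For the second, take $u,w\ge0$ attaining the maximum that defines $\Gamma$. Then $u^2\le\tau$, $u^2+w^2=1+\tau$ and $w\ge1$. Fix $\varepsilon\in(0,1)$ and set

$$t_1=(1-\varepsilon)w\sqrt{2\log n},\qquad t_2=(u-\varepsilon)\sqrt{2\log n},\qquad Q_h=Q(t_h).$$

Let $\mathcal N$ be the number of pairs $(i,r)$, $r\le\ell$, for which

$$\xi_i^{(r)}=\chi(\xi_i)=1,\qquad Z_i^r\le-t_1,\qquad V_+^r\le-t_2.$$

By Theorem 1,

$$E(\mathcal N)\sim n\ell Q_1Q_2/4\ge n^{1+\tau-(1-\varepsilon)^2w^2-u^2-o(1)}\to\infty.$$

By the same theorem, two distinct pairs are both counted with probability asymptotic to

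- $Q_1^2Q_2^2/16$ if they share no index;
- $Q_1^2Q_2/16$ if they share the pattern;
- $Q_1^2Q_2^2/8$ if they share the neuron.

Therefore

$$\frac{E(\mathcal N^2)}{E(\mathcal N)^2}\le(1+o(1))\Big(1+\frac{1-Q_2}{\ell Q_2}+\frac2n+\frac1{E(\mathcal N)}\Big).$$

If $u\le\varepsilon/2$, then $Q_2=1-o(1)$. If $u>\varepsilon/2$, then $\ell Q_2\ge n^{u^2-(u-\varepsilon)_+^2-o(1)}\ge n^{\varepsilon^2/4-o(1)}$. In either case the ratio tends to 1, so $\mathcal N>0$ w.h.p. For a counted pair, (2.4) gives $S_i^r\le n\lambda-(\Gamma-O(\varepsilon))\sqrt{2n\log n}$. Now let $\varepsilon\to0$. $\square$

**Lemma 3** *Under (H), $\ \max_{i\le n,\,r\le\ell}|D_i^r-T(k)|=o_P(T(k)+\sqrt n)$.*

Proof: If $k\le n^{\delta/2}$, both $D_i^r$ and $T(k)$ lie in $[0,kB]$, and $kB=o(\sqrt n)$. So assume $k>n^{\delta/2}$.

Let $t=\inf\{t\ge0:P(Y>t)\le k/n\}$. Let $\varphi(Y)$ be 1 on $\{Y>t\}$ and 0 on $\{Y<t\}$. On $\{Y=t\}$, let it be 0 if $t=0$, and otherwise the constant for which $E(\varphi)=k/n$. Then

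$$nE(Y\varphi)=kt+nE((Y-t)_+).$$

The right side is an upper bound for $T(k)$, so both sides equal $T(k)$.

Fix $i$, $r$ and $\varepsilon\in(0,1)$. We have $D_i^r\le kt+\sum_j(Y_{ij}^r-t)_+$. For a lower bound, form a set $A$ by selecting each $j\neq i$ independently with probability $(1-\varepsilon)\varphi(Y_{ij}^r)$. Then $|A|\le k$ except with probability $e^{-c_\varepsilon k}$, and $\sum_{j\in A}Y_{ij}^r$ has mean $(1-\varepsilon)(1-1/n)T(k)$.

Both sums have independent terms in $[0,B]$ and mean at most $T(k)$. By Bernstein's inequality, each deviates from its mean by more than $\varepsilon(T(k)+\sqrt n)$ with probability at most $2e^{-c_\varepsilon n^\delta}$. A union bound over the at most $n^2$ pairs $(i,r)$ finishes the proof. $\square$

**Theorem 2** *Assume (H), and let $L=\Gamma\sqrt{2n\log n}+2T(k)$. Then*

$$M(k,\ell)\ge n\lambda-(1+o_P(1))L.$$

*This holds with equality if $m\ge n^\eta$ for some fixed $\eta>0$, or if $T(k)/\sqrt{n\log n}\to\infty$.*

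Proof: Lemmas 2 and 3 give the inequality and the first case of equality. In the second case $L\sim2T(k)$, and it suffices to combine Lemma 3 with Chebyshev's bound $S_1^1=n\lambda+O_P(\sqrt n)$. $\square$

## 4 Storage Capacity

**Theorem 3** *Let $G$ satisfy (1.3), with $\mu>0$. Assume either that $k=0$, or that $k=o(n)$ and $b=\sup|G|=\operatorname{ess\,sup}|G|<\infty$. Then the capacities for $\mathcal A(k,1)$ and $\mathcal A(k,m)$ are given by (1.4) and (1.5). For $G(x)=x$ and $1\le k=o(n)$, the same formulas hold with $b$ replaced by $\sqrt{2\log(n/k)}$.*

Proof: Since $s\ge\mu>0$, Lemma 1 applies. Note that $m^*\to\infty$ and $m^*=O(n/\log n)$.

We first check that $T(k)\le(1+o(1))bk$ always, and that $T(k)\sim bk$ when $m\ge m^*$. For bounded $G$, clearly $T(k)\le bk$. For each $\varepsilon>0$, Lemma 1 shows that $P(Y>b-\varepsilon)$ stays bounded away from zero. Since $k=o(n)$, it follows that $T(k)\ge(b-\varepsilon)k$ for large $n$.

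For $G(x)=x$, Jensen's inequality and $E(e^{t|X|})\le2e^{t^2/2}$ give $T(k)\le k\sqrt{2\log(2n/k)}$. If $m\ge m^*$, then $\log(n/k)=o(m)$. The binomial tail estimate $P(Y\ge x)=e^{-(1+o(1))x^2/2}$, valid for $1\ll x\ll\sqrt m$, then gives the matching lower bound.

Take $\ell=1$ or $\ell=\min(m,n)$, according to the event. By Lemma 1, $n\lambda\sim\mu n/\sqrt m$. Also, $\sqrt2\,\Gamma$ evaluated at $\tau=0$ or $\tau=1$ tends to the corresponding $\gamma_G$.

If $m\le(1-\varepsilon)m^*$, then $m\le n$ and $\liminf n\lambda/L>1$. Theorem 2 and (2.1) show that the event holds w.h.p.

Let $m\ge(1+\varepsilon)m^*$. Passing to a subsequence, we may assume that $bk/\sqrt{n\log n}$ either tends to infinity or is bounded. In the first case, $L\sim2T(k)\sim2bk$. In the second, $m$ is at least of order $n/\log n$, so that $\tau\to1$ for $\ell=\min(m,n)$. In both cases Theorem 2 holds with equality and $\limsup n\lambda/L<1$. So $M(k,\ell)<0$ w.h.p. $\square$

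The shape of the transition depends on whether $a$ vanishes.

**Theorem 4** *Let $G$ be regular, with $\mu>0$, and let $m\to\infty$.*

*(a) If $a=0$, then for any $1\le\ell\le m$,*

$$P(\mathcal A(0,\ell))=\exp\big(-\ell n\,Q(\sqrt{\kappa_Gn/m})\big)+o(1).$$

*(b) If $a\ne0$, then*

$$P(\mathcal A(0,1))=P\big(|aN|<\mu\sqrt{n/m}-s\sqrt{2\log n}\big)+o(1).$$

Proof: By Theorem 3 and $\kappa_G\le1$, both sides tend to 1 if $m\le n/\log^2n$, and to 0 if $m\ge n/\log n$. So assume that $m$ lies between these bounds, and put $x=\sqrt{\kappa_Gn/m}$.

(a) By Lemma 1, (2.4) and (3.1),

$$\frac{M(0,\ell)}{\sigma\sqrt n}=x+\min_{i,r}Z_i^r+O_P(n^{-1/5}).$$

Suppose that $\ell nQ(t_n)\to\Lambda\in(0,\infty)$. By Theorem 1, the $q$th factorial moment of $\#\{(i,r):Z_i^r\le-t_n\}$ tends to $\Lambda^q$ for every $q$. The count is thus asymptotically Poisson, and $P(\min Z_i^r>-t_n)\to e^{-\Lambda}$. The same limit holds with $t_n\pm n^{-1/6}$ in place of $t_n$. By (2.1), this proves (a) along subsequences where $\ell nQ(x)$ has a limit in $(0,\infty)$. The limits 0 and $\infty$ follow by monotonicity in $t_n$.

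(b) For fixed $\varepsilon>0$ we have $nQ(\sqrt{2\log n}-\varepsilon)\to\infty$ and $nQ(\sqrt{2\log n}+\varepsilon)\to0$. Computing first and second moments by Theorem 1 gives, for each of the two signs,

$$\min\{Z_i^1:\xi_i^{(1)}=\pm1\}=-\sqrt{2\log n}+o_P(1).$$

Moreover, $\nu V_\pm^1=aW+o_P(1)$, where $W=n^{-1/2}\sum_j\xi_j^{(1)}$ converges in law to $N$. Lemma 1 and (2.4) now give

$$M(0,1)/\sqrt n=\mu\sqrt{n/m}-s\sqrt{2\log n}-|aW|+o_P(1).$$

This proves (b). $\square$

Since $nQ(\sqrt{2\log n})\to0$, and $\kappa_G>q_G$ when $a\ne0$, Theorems 3 and 4 contain Mazza's theorem, including the case of equality in (1.2).

**Example 1** Let $G(x)=a+\tanh x$. The bound (1.2) has a constant that tends to zero as $|a|\to\infty$, but the capacity for $\mathcal A(0,1)$ does not depend on $a$. For the two-valued rule $G=1_{(0,\infty)}$, that capacity is $n/(\pi\log n)$, twice the value of the expression in (1.2).

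**Example 2** Let $G(x)=\operatorname{Sgn}(x)e^{\rho x^2}$ with $1/8<\rho<1/4$, and let $m\ge n^{2-8\rho+\varepsilon}$. We claim that $P(\mathcal A(0,1))\to0$. So the capacity is polynomially smaller than $n$, although $E(G(N)^2)<\infty$.

Take $h=n^{4\rho-\eta}$, with $\eta>0$ so small that $n/\sqrt m+\sqrt n=o(h)$. Then $P(Y\le-h)=n^{-2+\eta/(2\rho)+o(1)}$. The variables $Y_{ij}^1$, $i<j$, are pairwise independent. Hence the number of them that are at most $-h$ is asymptotic in probability to its mean, which tends to infinity.

The remainder $S_i^1-Y_{ij}^1$ is independent of $Y_{ij}^1$, and is $O_P(n/\sqrt m+\sqrt n)$. By Markov's inequality, it exceeds $h/2$ for only a vanishing fraction of these pairs. Thus some $S_i^1$ is negative w.h.p.

**Example 3** Theorem 2 also covers the critical case $\mu=0$, where Mazza suspected that both signs of $\lambda$ occur [7, Remark 1]. We have

$$E(z_1\sin tX)=\sin\frac t{\sqrt m}\,\cos^{m-1}\frac t{\sqrt m}=\frac{te^{-t^2/2}}{\sqrt m}\Big(1+\frac{4t^2-t^4}{12m}+O(m^{-2})\Big).$$

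So $G(x)=\sin x-\frac12e^{3/2}\sin2x$ has $\mu=0$ and $\lambda\sim\frac14e^{-1/2}m^{-3/2}$. Its capacity for $\mathcal A(0,1)$ is $\big(n/(32\,e\,s^2\log n)\big)^{1/3}$. The function $-G$ has $\lambda<0$ for large $m$.

## 5 Optimal Synapses

For $c>0$, let $H_c(x)=\max(-c,\min(x,c))$ and $v_c^2=E(H_c(N)^2)$. Let $\gamma=\sqrt2$ for the event $\mathcal A(k,1)$, and $\gamma=2$ for $\mathcal A(k,m)$. The ratio $E((|N|-c)_+)/v_c$ decreases continuously and strictly from $\infty$ to 0. So for each $\beta>0$ there is a unique $c$ with

$$\gamma\,E((|N|-c)_+)=2\beta v_c. \tag{5.1}$$

**Theorem 5** *Let $k\sim\beta\sqrt{n\log n}$ with $0<\beta<\infty$, and define $c$ by (5.1). The rule $G=H_c$ has capacity*

$$m^*=\frac{v_c^2}{\gamma^2}\,\frac n{\log n}.$$

*If $m\ge(1+\varepsilon)m^*$, the probability of the event tends to 0 for every deterministic sequence of functions $G=G_n:\mathbb R\to\mathbb R$.*

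Proof: For $G=H_c$ we have $a=0$, $s=v_c$, $b=c$ and

$$\mu=v_c^2+cE((|N|-c)_+)=\frac{v_c}\gamma(\gamma v_c+2\beta c).$$

Theorem 3 gives the first assertion.

Now let $G_n$ be arbitrary; we assume neither (H) nor any truncation. Take $\ell=1$ or $\ell=\min(m,n)$, according to the event, and put $k'=k-1$. By (2.2), it suffices to show that $M(k',\ell)\le0$ w.h.p.

We first reduce to a bounded function. Let

$$t=\inf\{t\ge0:P(Y>t)\le3k'/(2n)\}.$$

If $t>0$, then $P(Y\ge t)\ge3k'/(2n)$. By Chernoff's bound, w.h.p. each row $(Y_{ij}^r)_{j\neq i}$, $r\le\ell$, has at most $2k'$ entries greater than $t$ and, if $t>0$, at least $k'$ entries greater than or equal to $t$.

Order such a row as $y_1\ge y_2\ge\cdots$, and put $R=\sum_{j\le k'}(y_j-t)_+$. With $k'$ errors we have $D_i^r=k't+R$, while $S_i^r\le\sum_j\min(y_j,t)+2R$. Thus

$$S_i^r-2D_i^r\le\sum_j\min(y_j,t)-2k't.$$

If $t=0$, the right side is nonpositive and we are done. Otherwise let $\tilde g=H_1(g/t)$, and mark the associated quantities with a tilde. We obtain

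$$M(k',\ell)/t\le\min_{i,r}\tilde S_i^r-2k'. \tag{5.2}$$

Passing to a subsequence, assume that $\tilde\sigma$ converges. Then

$$\min_{i,r}\tilde S_i^r\le n\tilde\lambda-(\gamma\tilde\sigma-o_P(1))\sqrt{n\log n}. \tag{5.3}$$

If the limit of $\tilde\sigma$ is positive, this follows from Lemma 2 and $\tilde\Gamma\ge\tilde\sigma\sqrt{1+\tau}$. If it is zero, it follows from $\tilde S_1^1=n\tilde\lambda+O_P(\sqrt n)$.

Next, $|\tilde g|\le1$, $E(H_c(X))=0$, and $E(\chi H_c(X))\to0$ by Lemma 1. By the Cauchy–Schwarz inequality and (5.1),

$$\begin{aligned}\sqrt m\,\tilde\lambda&=E\big((X-H_c(X))\tilde g\big)+E\big(H_c(X)\tilde g_0\big)+o(1)\\&\le E((|N|-c)_+)+v_c\tilde\sigma+o(1)=\frac{v_c}\gamma(2\beta+\gamma\tilde\sigma)+o(1).\end{aligned}$$

Since $m\ge(1+\varepsilon)m^*$, this gives

$$n\tilde\lambda\le(1+\varepsilon)^{-1/2}(2\beta+\gamma\tilde\sigma+o(1))\sqrt{n\log n}.$$

Together with (5.3), this shows that the right side of (5.2) is negative w.h.p. $\square$

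As $\beta\to\infty$, $c$ tends to 0 and $H_c/c$ tends to the sign function. In this limit, optimality extends beyond the rules (1.1).

**Theorem 6** *Let $k=o(n)$ and $k/\sqrt{n\log n}\to\infty$. The clipped Hebbian rule has capacity $n^2/(2\pi k^2)$ for $\mathcal A(k,m)$. If $m\ge(1+\varepsilon)n^2/(2\pi k^2)$, then w.h.p. there is no real matrix $(w_{ij})$ and threshold vector $\theta$ for which $\mathcal A(k,m)$ holds. The matrix need not be symmetric or have zero diagonal.*

Proof: The first assertion is Theorem 3 with $\mu=\sqrt{2/\pi}$ and $b=1$. For the second, we may discard patterns and assume $m=\lceil(1+\varepsilon)n^2/(2\pi k^2)\rceil$. Then $m\to\infty$ and $m\le n$.

Suppose that some network satisfies $\mathcal A(k,m)$. Let $x=(x_j)_{j\ge2}$ differ from $(\xi_j^{(r)})_{j\ge2}$ in at most $k-1$ places. Neuron 1 must be updated correctly for both values of $x_1$. This gives two inequalities, one of them strict. Adding them eliminates $w_{11}$ and yields

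$$\xi_1^{(r)}\Big(\sum_{j\ge2}w_{1j}x_j-\theta_1\Big)>0. \tag{5.4}$$

The polytope $\{u\in[0,1]^{n-1}:\sum u_j\le k-1\}$ has integral vertices. So (5.4) extends by convexity to every $x\in[-1,1]^{n-1}$ with $\sum_j|x_j-\xi_j^{(r)}|\le2(k-1)$.

We construct such points in a way that depends only on the patterns. Condition on $\xi_1$, and split the patterns into the classes $R_\pm=\{r:\xi_1^{(r)}=\pm1\}$. We may assume $|R_\pm|\sim m/2$. For $j\ge2$, let $p_j^\pm$ be the mean of $\xi_j^{(r)}$ over $R_\pm$, and let $\bar p_j=(p_j^++p_j^-)/2$. For $r\in R_\pm$, put

$$x_j^r=\xi_j^{(r)}+\frac{\bar p_j-p_j^\pm}{e_j^\pm-p_j^\pm}\,\big(e_j^\pm-\xi_j^{(r)}\big),\qquad e_j^\pm=\operatorname{Sgn}(\bar p_j-p_j^\pm).$$

The fraction is read as 0 when $\bar p_j=p_j^\pm$. It always lies in $[0,1]$, so $x_j^r\in[-1,1]$. In each class, the mean of $x_j^r$ is $\bar p_j$.

Within a class, all the displacements $x_j^r-\xi_j^{(r)}$ have the same sign. The mean of their absolute values is therefore $|p_j^+-p_j^-|/2$. Exchangeability within the class and the central limit theorem give

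$$E|x_j^r-\xi_j^{(r)}|=\tfrac12E|p_j^+-p_j^-|\sim\sqrt{\frac2{\pi m}}\sim\frac{2k}{n\sqrt{1+\varepsilon}}.$$

For fixed $r$, these absolute displacements are independent over $j$ and lie in $[0,2]$. By Chernoff's bound, all the sums $\sum_j|x_j^r-\xi_j^{(r)}|$ are at most $2(k-1)$, except with probability $me^{-c_\varepsilon k}\to0$.

On this event, averaging (5.4) over each class shows that $\sum_{j\ge2}w_{1j}\bar p_j-\theta_1$ is both positive and negative. This is a contradiction. $\square$

In the same range of $k$, Theorem 3 gives the Hebbian capacity $n^2/(8k^2\log(n/k))$. It is smaller than the optimum by the factor $(4/\pi)\log(n/k)$.

## 6 Appendix

**Proof of Theorem 1**

We use two published results.

- *Zaitsev's coupling* ([12], in the form of [13, (1.1)]). Consider a sum of independent centered vectors in $\mathbb R^q$, each of norm at most $\omega$, and let $\varepsilon>0$. The sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\varepsilon$ with probability at most $C_1q^2\exp(-C_2\varepsilon/(q^2\omega))$. The constants $C_1,C_2>0$ are universal.
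- *Bonami's inequality* [14, Theorem 9.21]. A polynomial $f$ of degree at most $d$ in independent symmetric signs satisfies $\|f\|_{2h}\le(2h-1)^{d/2}\|f\|_2$ for $h\ge1$.

Call a probability *negligible* if it is smaller than every power of $1/n$. Condition on $(\xi_i)_{i\in I}$. The terms with $j\in I$ contribute $O(n^{-\delta})$ to each $U_h$. What remains of $(U_1,\dots,U_q)$ is $n^{-1/2}$ times a sum of $n-|I|$ independent, identically distributed, centered vectors of norm $O(B)$. Let $\Sigma$ be the covariance matrix of one of them. We show that, outside an event of negligible probability,

$$\Sigma=\mathrm{Id}+O(m^{-1/4}). \tag{6.1}$$

The diagonal entries are 1 or $1-\lambda^2/\sigma^2$, and the latter is $1+O(1/m)$ by (2.3). For patterns $r,r'$, write $\Delta=\{r\}\triangle\{r'\}$. There are four kinds of off-diagonal entries.

1. For $V_+^r$ and $V_+^{r'}$, $r\ne r'$, the entry is $E(z_\Delta\psi_+^2)$. It vanishes for $m\ge3$.
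2. For $Z_i^r$ and $V_+^{r'}$, it is a linear combination of $\hat g_0(\Delta)$ and $\hat g_0(\Delta^c)$ with bounded coefficients. By (2.3), it is $O(m^{-1/2})$.
3. For $Z_i^r$ and $Z_i^{r'}$, $r\ne r'$, it is $\sigma^{-2}(E(z_\Delta g_0^2)-\lambda^2)$. The function $g_0^2$ is permutation invariant and bounded in $L^2$, so this is $O(1/m)$.
4. For $Z_i^r$ and $Z_{i'}^{r'}$, $i\ne i'$, put $y=\xi_i\xi_{i'}$, which is uniform on the cube. The entry is $\sigma^{-2}(y_{r'}F(y)-\lambda^2)$, where

$$F(y)=E_z\big(z_\Delta\,g_0(z)\,g_0(zy)\big)=\sum_S\hat g_0(S\triangle\Delta)\,\hat g_0(S)\,y_S.$$

Only the last kind needs further work. Let $m'=m-|\Delta|$, and let $K_d(y)$ be the average of $y_S$ over the $d$-element subsets $S$ of $\Delta^c$. Grouping the terms by $J=S\cap\Delta$ and $d=|S\setminus\Delta|$ gives

$$F(y)=\sum_{J\subset\Delta}\sum_{d=0}^{m'}c_{J,d}\,y_JK_d(y),\qquad\sum_{J,d}|c_{J,d}|\le\sigma^2,$$

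where the bound follows from Cauchy–Schwarz. The terms with $d\in\{0,m'\}$ come from at most eight sets $S$. By (2.3), they contribute at most $8\sigma^2/m$.

Fix an integer $h\ge1$. We claim that $\|K_d\|_{2h}\le C_hm^{-1/2}$ for $1\le d\le m'-1$. Note that $|K_d|\le1$ and $E(K_d^2)=\binom{m'}d^{-1}$. For $h\le d\le m'-h$, this gives $E(K_d^{2h})\le\binom{m'}h^{-1}$, which proves the claim in that range. For $d<h$, the claim follows from Bonami's inequality. For $d>m'-h$, use $|K_d|=|K_{m'-d}|$.

Minkowski's inequality now gives $\|F\|_{2h}=O(m^{-1/2})$. Hence $P(|F(y)|>m^{-1/4})=O(m^{-h/2})$ for every $h$. Since $m\ge n^\eta$, this probability is negligible. There are at most $q^2$ entries, so (6.1) follows.

Work on the event (6.1). Apply Zaitsev's coupling with $\omega=O(n^{-\delta})$ and $\varepsilon=n^{-\delta/2}$. Except with negligible conditional probability, $(U_1,\dots,U_q)$ is within $O(n^{-\delta/2})$ of

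$$(1-|I|/n)^{1/2}\,\Sigma^{1/2}\,\mathbf N,$$

where $\mathbf N$ is standard normal in $\mathbb R^q$. By (6.1), this vector differs from $\mathbf N$ by $O((m^{-1/4}+1/n)|\mathbf N|)$. So there is a fixed $\zeta>0$ such that $(U_1,\dots,U_q)$ is within $n^{-\zeta}$ of $\mathbf N$, again except with negligible probability.

Up to a negligible error, the conditional probability in the theorem therefore lies between $\prod_hQ(t_h+n^{-\zeta})$ and $\prod_hQ(t_h-n^{-\zeta})$. For $|t_h|\le K\sqrt{\log n}$, both products equal $(1+o(1))\prod_hQ(t_h)$, and this is at least a fixed power of $1/n$. The negligible error is thus absorbed in the factor $1+o(1)$. $\square$
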